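# WHAT THE EDGE KNOWS: SHARP BOUNDS ON OPTIMAL SHRINKAGE FOR ISOTROPIC SIGNALS IN GAUSSIAN-TYPE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best weight for a singular direction of a noisy matrix depends on the whole noise spectrum, but large-scale methods see only its top. CalibCF, a recent training-free recommender, therefore anchors the white-noise shrinker of Gavish and Donoho at an estimated noise edge, although its noise is not white. We determine what anchoring at the edge guarantees. We work in the proportional limit, with a fixed-rank signal that has uniformly random directions and produces outliers above the edge. The noise may have any variance profile or Gaussian correlation structure with bounded row and column covariances and no dominant component. This includes the normalized noise of every independent-edge graph with diverging mean degree. Over this class we find the exact joint range of signal strength and optimal weight. The edge-anchored white-noise shrinker is a lower bound on the optimal weight for all such noise if and only if the aspect ratio is at least $7-4\sqrt3\approx0.072$. In that range it is maximin: given the outliers, no estimator, even one told the noise distribution, guarantees a larger reduction in squared error. For thinner matrices we give the exact lower bound. Knowing the noise energy as well yields a better rule and a sharp two-sided enclosure. The proof cuts an arbitrary noise model into white blocks, and gives a monotonicity formula for the matrix Dyson equation that needs no flatness or separability.

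## 1 INTRODUCTION

Singular-value shrinkage estimates a low-rank matrix by reweighting the leading singular directions of a noisy observation. Under white noise the optimal weight is a closed-form function of the observed singular value and the noise edge (Gavish & Donoho, 2017). Under other noise it is the D-transform response, a functional of the entire noise spectrum (Nadakuditi, 2014). On a large interaction graph only the head of that spectrum is computed, which raises a basic question: *how much does the edge alone say about the optimal weight?*

CalibCF (Anonymous, 2027) depends on the answer. It estimates the edge from degrees and a short head, keeps the white-noise formula, and reports rankings close to those of the D-transform response. Its authors also exhibit graphs with identical summaries and different responses. They leave open how different the responses can be for random noise, and whether the white-noise formula has any justification when the noise is not white. The support of the spectrum cannot settle this: a general measure on $[0,b]$ can have a response far below the white-noise one.

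**Our main observation is that noise can be cut into white blocks.** The operation does not raise the edge, preserves the Stieltjes transform at a chosen point, and can only make the transform steeper there. An extremal problem over all variance profiles and correlations then becomes a one-variable convexity argument. Its solution is the direct sum of a wide white block and a tall white block with reciprocal aspect ratios.

We make three contributions.

- **An exact range.** For Gaussian-type noise (Definition 1) with a given edge, we characterize all possible values of the Stieltjes transform and its derivative at any point above the edge (Theorem 1).
- **A sharp enclosure with a phase transition.** The edge and the energy bound the optimal weight sharply on both sides. The white-noise formula at the edge is the lower envelope at every point exactly when the aspect ratio is at least $7-4\sqrt3$ (Theorem 2). All five CalibCF benchmarks have aspect ratio above $0.127$.
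- **Optimality among all estimators.** In that range, and for fixed-rank isotropic signals, the edge-anchored formula gives the largest error reduction that can be guaranteed from the observed outliers (Theorem 3).

The results concern squared error above the edge. They do not cover ranking metrics, cutoffs inside the bulk such as CalibCF's multiplier $0.9$, graphs of bounded mean degree, or signal directions aligned with the degrees.

## 2 RELATED WORK

**Singular-value shrinkage.** Benaych-Georges & Nadakuditi (2012) describe outliers and their singular vectors for a general noise spectrum. The optimal white-noise rules are due to Shabalin & Nobel (2013) and Gavish & Donoho (2014; 2017). OptShrink, ScreeNOT and eOptShrink adapt to other noise by reading the bulk (Nadakuditi, 2014; Donoho et al., 2023; Su & Wu, 2025). Whitening and equalization change the operator instead (Leeb & Romanov, 2021; Landa et al., 2022; 2026). Closest to our question, Anonymous (2027, Theorem 1) encloses the response using a head and the Frobenius energy, treating the tail as an arbitrary measure. Our enclosure uses no bulk singular values and exploits the fact that the measure comes from noise.

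**Variance profiles and correlations.** Such noise is described by matrix-valued semicircular operators (Bandeira et al., 2023), whose resolvents solve the matrix Dyson equation (Helton et al., 2007). Lehner (1999) and Parmaksiz & van Handel (2025) compute the edge of a given model. Ajanki et al. (2019a;b) analyze the spectrum near the edge under flatness or primitivity conditions. We use their saturated self-energy operator, but need bounds that hold for all models at once.

**Extremal principles.** Brailovskaya & van Handel (2024) show that block-diagonal i.i.d. matrices maximize moments when the largest row, column and entry variances are prescribed. We prescribe the edge itself, allow correlations, and bound a logarithmic derivative, which moment comparisons do not control. Our argument adapts Rayleigh's cutting and shorting method for electrical networks (Doyle & Snell, 1984). Its noncommutative step uses the three-lines theorem in the manner of Lieb (1973). Appendix A compares the inputs of the closest methods.

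## 3 THE EDGE–ENERGY RESPONSE

We first specify the noise (Section 3.1), then describe its extreme members (Section 3.2) and the response they define (Section 3.3).

**Problem setting.** We observe a $p\times q$ matrix $Y=S+N$ with $p\le q$ and $p/q\to\beta\in(0,1]$. Suppose the singular values of $N$ have limiting law $\nu$ on $[0,b]$. For $y>b$ put

$$t_\nu(y)=\int\frac{x^2}{y^2-x^2}\,d\nu(x),\qquad U_\nu(y)=-\frac{y\,t_\nu'(y)}{2t_\nu(y)},\qquad D_\nu(y)=\frac{(1+t_\nu)(1+\beta t_\nu)}{y^2}.$$

An isotropic signal component of strength $D_\nu(y)^{-1/2}$ produces an outlier at $y$. Its optimal weight for squared error is

$$w_\nu(y)=-\frac{2D_\nu(y)}{D_\nu'(y)}=\frac{y}{1+U_\nu\,\psi(t_\nu)},\qquad \psi(t)=\frac t{1+t}+\frac{\beta t}{1+\beta t}.\tag{1}$$

Appendix B.6 recalls why. Thus the pair $(t_\nu,U_\nu)$ carries the same information as the signal strength and the optimal weight. For $\nu=\delta_0$ we have $w_\nu(y)=y$. For white noise with edge $b$, Eq. (1) is the Gavish–Donoho response

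$$\eta_\beta(y;b)=\frac{\sqrt{(y^2-b^2)(y^2-a_\beta b^2)}}{y},\qquad a_\beta=\Big(\frac{1-\sqrt\beta}{1+\sqrt\beta}\Big)^2 .$$

### 3.1 Gaussian-type noise

A centered Gaussian matrix has the form $\sum_ag_aA_a$ with independent standard normal $g_a$. Its large-dimensional model replaces the $g_a$ by free standard semicircular variables $s_a$, with trace $\tau$.

**Definition 1.** A *model* is $X=\sum_aA_a\otimes s_a$, for any finite family of $p\times q$ matrices $A_a$. Its *law* is the measure on $[0,\infty)$ with even moments $p^{-1}(\operatorname{Tr}\otimes\tau)(XX^*)^j$. A *noise law of ratio $\beta$* is a weak limit of laws of uniformly bounded models with $p\le q$ and $p/q\to\beta$. We write $\mathcal N_\beta(b)$ for those supported in $[0,b]$, and call $e=\int x^2d\nu$ the *energy* of $\nu$.

**Proposition 1 (Scope).** *Let $p\to\infty$ and $p/q\to\beta$. In each case below, every subsequence has a further subsequence along which the singular value distribution of the real matrix $N$ converges in probability to a noise law.*

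1. *$N$ is centered Gaussian, $\|\mathbb ENN^\top\|$ and $\|\mathbb EN^\top N\|$ are bounded, and the covariance matrix of its $pq$ entries has norm tending to zero.*
2. *$N$ has independent centered entries bounded by $\epsilon_p\to0$, and the row and column sums of their variances are bounded.*
3. *$N=\bar d^{1/2}F_u(R-\mathbb ER)F_i$, where $R$ has independent Bernoulli entries with arbitrary means and $\bar d=p^{-1}\sum\mathbb ER_{ui}\to\infty$. As in CalibCF, $F_u$ and $F_i$ are diagonal with entries $(\text{degree}+c_\tau\cdot\text{average degree on that side})^{-1/2}$, for fixed $c_\tau>0$.*

### 3.2 Two-block noise

Throughout, write

$$\chi=1+1/\beta,\qquad \bar k=\beta^{-1/2},\qquad \zeta=y^2/b^2-1 .$$

For $0<k\le\bar k$, choose $p'\le q'$ with $p'+q'=\chi$ and $p'q'=k^2$. Then $p'\le1\le q'$, so $ap'+(1-a)q'=1$ for some $a\in[0,1]$. The *two-block law* $\nu_k$ is the limiting law of the direct sum of two white blocks, each with edge $b$, of sizes

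$$ap'p\times aq'p\qquad\text{and}\qquad(1-a)q'p\times(1-a)p'p .$$

The case $k=\bar k$ is white noise. The transform $t_k(y)$ of $\nu_k$ is the root in $(0,k)$ of

$$\zeta(\chi+2k)\,t=(k-t)^2 .\tag{2}$$

Its slope is $U_k(t_k(y))$ and its response is $w_k(y)$, where

$$U_k(t)=1+\frac{t(\chi+2t)}{k^2-t^2},\qquad w_k(y)=\frac{y}{1+U_k(t_k(y))\,\psi(t_k(y))},\qquad w_0(y)=y.\tag{3}$$

Its energy is $b^2k^2/(\chi+2k)$. Appendix B.1 verifies these formulas. The parameter that matches a given value $t$ at $y$, and the parameter that matches a given energy $e$, are

$$k(y,t)=(1+\zeta)t+\sqrt{\zeta t\,(\chi+(2+\zeta)t)},\qquad k_e=\frac{e+\sqrt{e(\chi b^2+e)}}{b^2}.\tag{4}$$

### 3.3 From the extreme laws to a response

For $0<e\le b^2/(1+\sqrt\beta)^2$, which is equivalent to $0<k_e\le\bar k$, define

$$\underline w(y;b,e)=\min_{0\le k\le k_e}w_k(y).\tag{5}$$

**Algorithm 1.** Input: the outlying singular triples $(\hat u_j,\sigma_j,\hat v_j)$, an edge bound $b$, and optionally an energy bound $e$.

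1. If no energy bound below $b^2/(1+\sqrt\beta)^2$ is given, set $e$ to that value.
2. Compute $k_e$ from Eq. (4).
3. If $\beta\ge7-4\sqrt3$, set $\omega_j=w_{k_e}(\sigma_j)$. Otherwise set $\omega_j=\underline w(\sigma_j;b,e)$ by scalar minimization.
4. Return $\sum_j\omega_j\hat u_j\hat v_j^\top$.

With no energy bound and $\beta\ge7-4\sqrt3$, these weights are CalibCF's response with its cutoff at $b$.

## 4 UNDERSTANDING EDGE-ANCHORED SHRINKAGE

We show in turn that two-block laws are extreme, that they determine the range of the optimal weight, and that the lower end of this range is the best guaranteed choice. Proofs are in Appendix B.

**Every noise law lies between one block and two.** Among noise laws with the same transform at $y$, white noise has the smallest slope and two-block noise has the largest.

**Theorem 1 (Exact range).** *Let $0<b<y$ and $t>0$. There is a law $\nu\in\mathcal N_\beta(b)$ with $t_\nu(y)=t$ and $U_\nu(y)=U$ if and only if $k=k(y,t)$ satisfies*

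$$k\le\bar k\qquad\text{and}\qquad U_{\bar k}(t)\le U\le U_k(t).\tag{6}$$

*Moreover, for every $\nu\in\mathcal N_\beta(b)$ with energy $e>0$, the function $y\mapsto k(y,t_\nu(y))$ is nondecreasing on $(b,\infty)$ and tends to $k_e$.*

The slope is given by the maximum of a concave quadratic form on the rows and columns. Merging all rows and all columns restricts the test functions and gives the lower bound. Giving each entry its own copy of its row and column enlarges them and gives the upper bound. We size these copies using the solution of the Dyson equation at $b$, which keeps the edge of every resulting block at most $b$.

**The white-noise formula is the lower envelope above a critical ratio.** Let $\beta_*=7-4\sqrt3$. Let $\kappa_\beta>1$ solve $\eta_\beta(\kappa;1)=\kappa/2$, so that $\kappa_\beta b$ is the optimal hard threshold for white noise.

**Theorem 2 (Sharp enclosure).** *Let $\nu\in\mathcal N_\beta(b)$ have energy $e>0$, and put $b_e=(1+\sqrt\beta)\sqrt e$. Then $b_e\le b$, and for all $y>b$,*

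$$\underline w(y;b,e)\le w_\nu(y)\le\eta_\beta(y;b_e).\tag{7}$$

*(a) White noise of energy $e$ attains the upper bound. A two-block law of energy at most $e$ attains the lower bound.*

*(b) If $\beta\ge\beta_*$ or $y\ge\kappa_\beta b$, then $\underline w(y;b,e)=w_{k_e}(y)$, and every value allowed by Eq. (7) is attained in $\mathcal N_\beta(b)$ at energy exactly $e$. In this case*

$$\eta_\beta(y;b)\le w_{k_e}(y)\le w_\nu(y)\le\eta_\beta(y;b_e).$$

*(c) If $\beta<\beta_*$, some two-block law with edge $b$ has $w_k(y)<\eta_\beta(y;b)$ for all $y>b$ close enough to $b$.*

The failure in (c) can be severe. For $\beta=1/400$ and $k=1$, the white-noise weight just above the edge is more than twice the optimal one. Using it is then worse than discarding the direction.

**No estimator guarantees more.** Fix $y_1>\dots>y_r>b$, and fix $e$ as in Section 3.3. Call a sequence of real noise matrices *admissible* if $\sigma_1(N)\le b+o_{\mathbb P}(1)$ and its singular value distribution converges in probability to a noise law $\nu$ of energy at most $e$. Let

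$$Y=S+N,\qquad S=\sum_{j\le r}\theta_ju_jv_j^\top,\qquad\theta_j=D_\nu(y_j)^{-1/2}.$$

Here $(u_j)$ and $(v_j)$ are uniformly random orthonormal frames, independent of each other and of $N$. These strengths make all admissible problems show the same outliers. The *gain* of an estimator $\hat S$ is $\|S\|_F^2-\|\hat S-S\|_F^2$.

**Theorem 3 (Maximin optimality).** *Write $V=\sum_{j\le r}\underline w(y_j;b,e)^2$.*

*(a) For every admissible noise, $\sigma_j(Y)\to y_j$ in probability for $j\le r$. Algorithm 1 applied to these $r$ triples has gain at least $V-o_{\mathbb P}(1)$.*

*(b) Suppose $\beta\ge\beta_*$, or $y_r\ge\kappa_\beta b$, or $r=1$. Then for some admissible Gaussian noise with independent entries, every reweighting of these triples has gain at most $V+o_{\mathbb P}(1)$.*

*(c) Suppose $\beta\ge\beta_*$ or $y_r\ge\kappa_\beta b$, and only the edge is constrained, so that $e=b^2/(1+\sqrt\beta)^2$. Then $V=\sum_j\eta_\beta(y_j;b)^2$. Under white Gaussian noise with edge $b$, every estimator has expected gain at most $V+o(1)$, even if it is given the noise distribution and the $\theta_j$.*

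## 5 CONSEQUENCES

The theorems answer three practical questions. **Q1:** How much is lost by ignoring the bulk? **Q2:** Is one multiple of the edge a safe hard threshold for all noise laws? **Q3:** What do the degrees certify without separability? All numbers below are evaluations of closed forms.

### 5.1 Q1: The price of ignoring the bulk

**Finding 1: The loss is concentrated near the edge.** A weight $\omega$ earns the fraction $1-(1-\omega/w_\nu)^2$ of the optimal gain for its direction. Theorem 2 therefore gives the exact worst case. Table 1 shows it for square matrices with $b_e=0.9\,b$.

Table 1: Range of the optimal weight for $\beta=1$, $b=1$, $b_e=0.9$.

| $y$ | $\eta_1(y;b)$ | smallest $w_\nu(y)$ | largest $w_\nu(y)$ | share of optimal gain guaranteed by $\eta_1(y;b)$ |
|---|---|---|---|---|
| 1.05 | 0.320 | 0.337 | 0.541 | 83% |
| 1.2 | 0.663 | 0.698 | 0.794 | 97.3% |
| 1.5 | 1.118 | 1.160 | 1.200 | 99.5% |
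| 2 | 1.732 | 1.771 | 1.786 | 99.9% |

### 5.2 Q2: A multiplier for all noise laws

**Finding 2: The white-noise threshold is the largest one ever needed.** Keeping a direction unshrunk reduces the error exactly when $w_\nu(y)>y/2$. By Theorem 2(b), this holds whenever $y>\kappa_\beta b$, for every $\beta$ and every $\nu\in\mathcal N_\beta(b)$. White noise shows that no smaller multiplier has this property. Here $\kappa_1=2/\sqrt3$, and $\kappa_\beta<1.2$ for $\beta\ge1/8$.

### 5.3 Q3: What the degrees certify

**Finding 3: The variance margins give a floor for the edge.** Take the model of any nonzero variance profile, and let $\langle\cdot\rangle$ average over its $p+q$ row and column sums $d$. Letting $y\to\infty$ in Theorem 1 shows that its edge satisfies

$$b^2\ge\frac{2\langle d^2\rangle}{\langle d\rangle}+2\sqrt{\langle d^2\rangle}.\tag{8}$$

Equality holds for white noise of every aspect ratio.

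## 6 CONCLUSION

The edge does not identify the optimal response, but for Gaussian-type noise it confines the response to an interval that we have determined exactly. For aspect ratios at least $7-4\sqrt3$, the lower end is the Gavish–Donoho formula, which is maximin for fixed-rank isotropic signals. The corresponding ranges for anisotropic signals and for graphs of bounded degree remain open.

## A CLOSEST METHODS

Table 2: Information used and guarantee obtained.

| Route | Noise information | Guarantee |
|---|---|---|
| Gavish & Donoho (2017) | One scale | Optimal for white noise |
| OptShrink, ScreeNOT | The bulk spectrum | Optimal weight or threshold for that spectrum |
| CalibCF enclosure | Head and energy | Valid for any tail, with width depending on the head |
| This paper | Edge, optionally energy | Sharp bounds and a maximin rule over all noise laws |

## B PROOFS

### B.1 The Dyson equation and white blocks

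For a model $X$, let $n=p+q$ and

$$H_a=\begin{pmatrix}0&A_a\\A_a^*&0\end{pmatrix},\qquad\mathcal X=\sum_aH_a\otimes s_a,\qquad\mathcal S(M)=\sum_aH_aMH_a .$$

Subscripts $I$ and $J$ denote the row and column blocks. For a continuous function $f$, the matrix $(\mathrm{id}\otimes\tau)f(\mathcal X)$ is block diagonal, because even powers of $\mathcal X$ are block diagonal and odd powers have zero expectation.

We use two known facts. First, $G(z)=(\mathrm{id}\otimes\tau)(z-\mathcal X)^{-1}$ satisfies the Dyson equation off the spectrum (Lehner, 1999; Helton et al., 2007):

$$(z-\mathcal S(G(z)))\,G(z)=1.\tag{9}$$

Second, for every matrix $Z\succ0$ (Lehner, 1999),

$$\mathcal X\preceq(Z^{-1}+\mathcal S(Z))\otimes1.\tag{10}$$

To see this, write $s_a=\ell_a+\ell_a^*$ on Fock space, where $\ell_a^*\ell_{a'}=\delta_{aa'}$. The difference of the two sides is $C^*C$ for $C=Z^{-1/2}\otimes1-\sum_aZ^{1/2}H_a\otimes\ell_a$.

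Let $\nu$ be the law of $X$ and put $T=p\,t_\nu(y)$. Then

$$y\operatorname{Tr}G_I(y)=p+T,\qquad y\operatorname{Tr}G_J(y)=q+T.$$

For a white block with entry variance $v$, both blocks of $G$ are scalar. Eq. (9) becomes $y^2T=v(p+T)(q+T)$, and the edge is $\sqrt v(\sqrt p+\sqrt q)$.

At a fixed edge, $T$ is symmetric and homogeneous of degree one in $(p,q)$. It is also additive over direct sums. The two-block law therefore satisfies

$$(1+\zeta)(\chi+2k)\,t=k^2+\chi t+t^2,\tag{11}$$

which is Eq. (2). Logarithmic differentiation gives the slope

$$\frac{k^2+\chi t+t^2}{k^2-t^2}=U_k(t),$$

and letting $y\to\infty$ gives the energy $b^2k^2/(\chi+2k)$.

For $k=\bar k$, Eq. (11) reads $y^2t=e(1+t)(1+\beta t)$. We also have $1/U_{\bar k}(t)=1-\psi(t)$, and hence

$$1+U_{\bar k}(t)\psi(t)=U_{\bar k}(t).\tag{12}$$

So the white response is $y/U_{\bar k}(t)=(e/y)(t^{-1}-\beta t)=\eta_\beta(y;b)$.

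Finally, $\mathcal N_\beta(b)$ is convex: take direct sums of suitable numbers of copies of the approximating models.

### B.2 Cutting and shorting

A white block is described at $y$ by the pair $(\alpha,\alpha')=(T/p,T/q)$. Its slope is

$$u(\alpha,\alpha')=\frac{(1+\alpha)(1+\alpha')}{1-\alpha\alpha'} .$$

**Proposition 2 (Reduction to white blocks).** *Let $X\neq0$ be a model with law $\nu$, and let $\|X\|<b<y$. Put $T=p\,t_\nu(y)$ and $U=U_\nu(y)$. Then $T^2<pq$ and $U\ge u(T/p,T/q)$.*

*Moreover, there is a finitely supported probability measure $\pi$ on pairs of positive numbers satisfying*

$$\alpha\alpha'<1,\qquad\frac{(\sqrt\alpha+\sqrt{\alpha'})^2}{(1+\alpha)(1+\alpha')}\le\frac{b^2}{y^2},\tag{13}$$

*such that*

$$\mathbb E_\pi\Big[\frac1\alpha+\frac1{\alpha'}\Big]\le\frac{p+q}T,\qquad U\le\mathbb E_\pi u(\alpha,\alpha').$$

*Proof.* **Step 1 (rescaling).** Write $G=G(y)\succ0$ and $B_a=G_I^{1/2}A_aG_J^{1/2}$. On block-diagonal Hermitian matrices define

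$$\mathcal F(M)=G^{1/2}\mathcal S(G^{1/2}MG^{1/2})G^{1/2}=\sum_aB_aM_JB_a^*\ \oplus\ \sum_aB_a^*M_IB_a .$$

This map preserves positivity and is self-adjoint for the trace inner product. Eq. (9) gives $yG=1+\mathcal F(1)$, so $\sum_a\|B_a\|_F^2=T$.

Let $\vartheta=b/y$ and $K=G^{-1/2}G(b)G^{-1/2}$. Since $G(b)\succeq G(y)$, we have $K\succeq1$. Eq. (9) at $b$ gives

$$\vartheta(1+\mathcal F(1))=bG=K^{-1}+\mathcal F(K).$$

Equivalently,

$$\mathcal F(P)=Q,\qquad P=K-\vartheta\succ0,\qquad Q=\vartheta-K^{-1}.\tag{14}$$

Because $P-Q=K+K^{-1}-2\vartheta\succ0$, we have $\mathcal F(P)\preceq cP$ for some $c<1$. Every Hermitian matrix lies between two multiples of $P$, so $\mathcal F$ has spectral radius at most $c$. Thus $1-\mathcal F$ is positive definite.

**Step 2 (the slope as a maximum).** Let $\xi=-yG^{-1/2}G'G^{-1/2}$. Differentiating $y=G^{-1}+\mathcal S(G)$ gives $(1-\mathcal F)\xi=yG$. Hence $h=(\xi+1)/2$ solves $(1-\mathcal F)h=1$.

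We compute $-y^2\operatorname{Tr}G'$ in two ways. From $\operatorname{Tr}G=(n+2T)/y$, it equals $n+2T+4TU$. It also equals

$$\operatorname{Tr}(yG\xi)=\operatorname{Tr}\big[(1+\mathcal F(1))(2h-1)\big]=4\operatorname{Tr}h-3n-2T.$$

Therefore

$$n+T+TU=\operatorname{Tr}h=\max_g\big\{2\operatorname{Tr}g-\operatorname{Tr}g^2+\operatorname{Tr}g\mathcal F(g)\big\}.\tag{15}$$

The maximum runs over block-diagonal Hermitian $g$ and is attained at $h$.

**Step 3 (one block, and shorting).** Let $\alpha,\alpha'>0$ with $\alpha\alpha'<1$. For all complex $\omega,\phi,\phi'$,

$$\frac{2\operatorname{Re}(\bar\omega\phi)-|\phi|^2}{\alpha}+\frac{2\operatorname{Re}(\bar\omega\phi')-|\phi'|^2}{\alpha'}+2\operatorname{Re}(\phi\overline{\phi'})\le|\omega|^2\Big(\frac1\alpha+\frac1{\alpha'}+1+u(\alpha,\alpha')\Big).\tag{16}$$

Indeed, the left side is strictly concave in $(\phi,\phi')$. Its critical point solves $\phi=\omega+\alpha\phi'$ and $\phi'=\omega+\alpha'\phi$, and equality holds there.

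Now restrict Eq. (15) to $g=\phi1_I\oplus\phi'1_J$ with $\phi,\phi'$ real. Positive definiteness of $1-\mathcal F$ on this plane gives $T^2<pq$. The objective is $T$ times the left side of Eq. (16), with $\omega=1$ and $(\alpha,\alpha')=(T/p,T/q)$. Maximizing it gives $U\ge u(T/p,T/q)$.

**Step 4 (the blocks).** For the remaining claims, delete the kernels of $\sum_aA_aA_a^*$ and $\sum_aA_a^*A_a$. This preserves $T$ and $U$ and does not increase $n$. We may therefore assume $Q=\mathcal F(P)\succ0$.

Choose orthonormal bases of the row and column spaces that diagonalize $K$, and hence $P$ and $Q$. For $i\in I$ and $j\in J$ set

$$F_{ij}=\sum_a|(B_a)_{ij}|^2,\qquad\alpha_{ij}=\frac{Q_i}{P_j},\qquad\alpha'_{ij}=\frac{Q_j}{P_i}.$$

Give the pair $(\alpha_{ij},\alpha'_{ij})$ the probability $\pi_{ij}=F_{ij}/T$. The diagonal of Eq. (14) says that $\sum_jF_{ij}/\alpha_{ij}=1$ and $\sum_iF_{ij}/\alpha'_{ij}=1$. Hence

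$$\mathbb E_\pi[1/\alpha+1/\alpha']=n/T.$$

Since $Q\prec P$, we have $\alpha_{ij}\alpha'_{ij}<1$. The definitions of $P$ and $Q$ give

$$\vartheta(1+\alpha_{ij})=K_i^{-1}+\alpha_{ij}K_j,\qquad\vartheta(1+\alpha'_{ij})=\alpha'_{ij}K_i+K_j^{-1}.$$

Multiplying these identities and applying Cauchy–Schwarz proves Eq. (13).

**Step 5 (cutting).** Take arbitrary complex matrices $M$ and $M'$ of sizes $p\times p$ and $q\times q$. Apply Eq. (16) with the pair $(\alpha_{ij},\alpha'_{ij})$ and

$$\omega=(B_a)_{ij},\qquad\phi=(MB_a)_{ij},\qquad\phi'=(B_aM'^*)_{ij},$$

and sum over $a,i,j$. By Eq. (14),

$$\sum\frac{P_j}{Q_i}\,\bar\omega\phi=\operatorname{Tr}(Q_I^{-1}MQ_I)=\operatorname{Tr}M,\qquad\sum\frac{P_j}{Q_i}|\phi|^2=\|Q_I^{-1/2}MQ_I^{1/2}\|_F^2 .$$

The corresponding sums for $\phi'$ are $\overline{\operatorname{Tr}M'}$ and $\|Q_J^{-1/2}M'Q_J^{1/2}\|_F^2$. Writing $\Lambda=n+T+T\,\mathbb E_\pi u$, we obtain

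$$2\operatorname{Re}\Big(\operatorname{Tr}M+\operatorname{Tr}M'+\sum_a\operatorname{Tr}MB_aM'B_a^*\Big)\le\Lambda+\|Q_I^{-1/2}MQ_I^{1/2}\|_F^2+\|Q_J^{-1/2}M'Q_J^{1/2}\|_F^2.\tag{17}$$

If $h$ commuted with $Q$, taking $M=h_I$ and $M'=h_J$ would finish the proof. In general we interpolate. For complex $z$ put

$$M_z=Q_I^zh_IQ_I^{-z},\qquad M'_z=Q_J^zh_JQ_J^{-z},\qquad\Omega(z)=\sum_a\operatorname{Tr}M_zB_aM'_zB_a^* .$$

The traces of $M_z$ and $M'_z$ do not depend on $z$. On the line $\operatorname{Re}z=1/2$, the two norms in Eq. (17) equal $\|h_I\|_F$ and $\|h_J\|_F$. Hence on that line

$$2\operatorname{Re}\Omega(z)\le\Lambda+\operatorname{Tr}h^2-2\operatorname{Tr}h .$$

Since $M_z^*=M_{-\bar z}$, and likewise for $M'_z$, we have $\Omega(-\bar z)=\overline{\Omega(z)}$. The same bound therefore holds on $\operatorname{Re}z=-1/2$.

The function $\Omega$ is entire and bounded on the strip between these lines. The three-lines theorem, applied to $\exp\Omega$, gives the bound at $z=0$. There $2\Omega(0)=\operatorname{Tr}h\mathcal F(h)$, so Eq. (15) yields $n+T+TU\le\Lambda$. This is $U\le\mathbb E_\pi u$. □

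### B.3 From the operator norm to the bulk edge

Models converging to $\nu$ may have a vanishing fraction of their spectrum far above the support of $\nu$. The next result removes that part.

**Proposition 3 (Trimming).** *If $\nu\in\mathcal N_\beta(b)$ and $b'>b$, then $\nu$ is a limit of laws of models with $p/q\to\beta$ and norm at most $b'$.*

*Proof.* Take models with $\|X\|\le C$ whose laws tend to $\nu$. All limits below are along this sequence. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be Schatten norms for the normalized trace. The map $\mathcal S$ has norm at most $C^2$ for the operator norm. Being self-adjoint, it has norm at most $C^2$ for $\|\cdot\|_2$ as well.

Fix $c\in(b,b')$, and set

$$f(x)=\frac1{c-\min(x,b)},\qquad Z=(\mathrm{id}\otimes\tau)f(\mathcal X).$$

Both $Z$ and $Z^{-1}$ are positive and uniformly bounded. Let $z=c+\mathrm i\epsilon$ with $0<\epsilon<1$. On $[-b,b]$, the functions $(z-x)^{-1}$ and $f(x)$ differ by at most $\epsilon/(c-b)^2$. Since $\mathrm{id}\otimes\tau$ is an $L^2$ contraction, weak convergence gives

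$$\limsup\|G(z)-Z\|_2\le\epsilon/(c-b)^2 .$$

By Eq. (9) and Hölder's inequality, $\limsup\|(c-\mathcal S(Z))Z-1\|_1=O(\epsilon)$. As $\epsilon$ is arbitrary, the block-diagonal Hermitian matrix $E=Z^{-1}+\mathcal S(Z)-c$ satisfies $\|E\|_1\to0$.

Let $\Pi$ be the spectral projection of $E$ onto $(-\infty,b'-c]$. Its corank divided by $n$ tends to zero, and Eq. (10) gives $\Pi\mathcal X\Pi\preceq b'$. This operator is the dilation of the model $\Pi_IX\Pi_J$, so its spectrum is symmetric and its norm is at most $b'$. Finally, $\|\mathcal X-\Pi\mathcal X\Pi\|_1\to0$, so all normalized moments keep their limits. □

### B.4 The exact range

*Proof of Theorem 1.* **Step 1 (necessity for a model).** Let $\|X\|<b$ and $\beta=p/q$. Write $t$ and $U$ for the transform and slope of $X$ at $y$. Proposition 2 gives $t<\bar k$ and $U\ge u(t,\beta t)=U_{\bar k}(t)>1$.

Put $\gamma=1-b^2/y^2$ and

$$f_\gamma(x)=\frac{4\gamma x(x-1)}{(1-\gamma x)^2},\qquad1\le x<1/\gamma .$$

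This function is strictly increasing and convex, being a product of nonnegative increasing convex functions. It also increases with $\gamma$.

For a pair satisfying Eq. (13), let

$$\lambda=\sqrt{\alpha\alpha'},\qquad u=u(\alpha,\alpha'),\qquad\gamma'=\frac{(1-\lambda)^2}{(1+\alpha)(1+\alpha')}.$$

Eq. (13) says that $\gamma\le\gamma'$. Direct computation gives

$$\gamma'u=\frac{1-\lambda}{1+\lambda}<1,\qquad f_{\gamma'}(u)=(u-1)\frac{1-\lambda^2}{\lambda^2}=2+\frac1\alpha+\frac1{\alpha'} .$$

By Proposition 2 and Jensen's inequality, $\gamma U<1$ and

$$f_\gamma(U)\le f_\gamma(\mathbb E_\pi u)\le\mathbb E_\pi f_{\gamma'}(u)\le2+\chi/t.\tag{18}$$

Now let $k=k(y,t)$, which is the root of Eq. (2) above $t$. Dividing Eq. (2) by Eq. (11) gives $\gamma=(k-t)^2/(k^2+\chi t+t^2)$. Hence

$$\gamma U_k(t)=\frac{k-t}{k+t},\qquad f_\gamma(U_k(t))=2+\frac\chi t .$$

So $U\le U_k(t)$. The resulting inequality $U_{\bar k}(t)\le U_k(t)$ forces $k\le\bar k$.

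**Step 2 (necessity for a noise law).** Let $b<b'<b''<y$. Apply Step 1 with edge bound $b''$ to the models of Proposition 3. Pass to the limit along the sequence, and then let $b''\downarrow b$. The condition $k(y,t)\le\bar k$ is preserved. Since $t<k(y,t)$, the denominators in Eq. (6) stay positive, and its other two inequalities are preserved too.

**Step 3 (sufficiency).** Suppose Eq. (6) holds. The law $\nu_k$ has transform $t$ and slope $U_k(t)$ at $y$. Since $k(y,\cdot)$ is increasing, $t\le t_{\bar k}(y)$. White noise with a suitable edge in $(0,b]$ therefore also has transform $t$, and its slope is $U_{\bar k}(t)$. Mixtures of these two laws keep $t$ and attain every intermediate slope.

**Step 4 (monotonicity).** The level curves of $k(y,t)$ are the curves $t_k(y)$, which satisfy $t_k'=-2t_kU_k(t_k)/y$. Hence

$$\frac d{dy}k(y,t_\nu(y))=\frac{\partial k}{\partial t}\cdot\frac{2t_\nu}y\big(U_k(t_\nu)-U_\nu\big)\ge0 .$$

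As $y\to\infty$ we have $t_\nu\to0$ and $\zeta t_\nu\to e/b^2$, so the limit is $k_e$. □

*Proof of Eq. (8).* Let $m_2$ and $m_4$ be the second and fourth moments of the law. As $y\to\infty$,

$$t=\frac{m_2}{y^2}+O(y^{-4}),\qquad U=1+\frac{m_4}{m_2y^2}+O(y^{-4}).$$

The upper bound in Eq. (6) is equivalent to $\gamma U<1$ together with Eq. (18). It gives $b^2\ge m_4/m_2$ and $4m_4\le\chi(b^2-m_4/m_2)^2$. For a variance profile, summing over noncrossing pairings gives $m_2=\chi\langle d\rangle/2$ and $m_4=\chi\langle d^2\rangle$. Substitution proves the claim. □

### B.5 The enclosure and the critical ratio

*Proof of Theorem 2.* **Step 1 (lower bound).** Write $t=t_\nu(y)$ and $k=k(y,t)$. Theorem 1 gives $k\le k_e\le\bar k$, and the second inequality is equivalent to $b_e\le b$. By Eqs. (1) and (6),

$$w_\nu(y)\ge w_k(y)\ge\underline w(y;b,e).$$

The function $w_k(y)$ is jointly continuous, including at $k=0$, because $U_k(t_k)<1/\gamma$ and $t_k<k$. Since $w_k<w_0$ for $k>0$, the minimum in Eq. (5) is attained at a positive $k$. The corresponding law $\nu_k$ has energy at most $e$.

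**Step 2 (upper bound).** Put

$$e(y)=\frac{y^2t_\nu}{(1+t_\nu)(1+\beta t_\nu)}.$$

By Eq. (6),

$$\frac{d\log e(y)}{d\log y}=2\Big(1-\frac{U_\nu}{U_{\bar k}(t_\nu)}\Big)\le0 .$$

Also $e(y)\to e$ at infinity, so $e(y)\ge e$. The map $t\mapsto t/[(1+t)(1+\beta t)]$ increases on $(0,\bar k)$. Therefore $t\ge t^\circ$, where $t^\circ$ is the transform at $y$ of white noise with energy $e$. Eqs. (1), (6) and (12) now give

$$\frac y{w_\nu(y)}\ge U_{\bar k}(t)\ge U_{\bar k}(t^\circ)=\frac y{\eta_\beta(y;b_e)} .$$

This proves Eq. (7) and part (a).

**Step 3 (dependence on $k$).** Fix $y$, and write $t=t_k(y)$ and $U=U_k(t)$. As $k$ increases, $t$ increases. The slope $U$ then decreases, because $f_\gamma(U)=2+\chi/t$. The same identity gives

$$\big(U\psi(t)\big)^2=\frac{U(1-\gamma U)^2}{4\gamma(U-1)}\cdot J(t),\qquad J(t)=\frac{t(\chi+2t)^3}{(1+t)^2(\beta^{-1}+t)^2}.\tag{19}$$

The first factor decreases in $U$, so it increases in $k$. Logarithmic differentiation shows that $J'(t)$ has the sign of

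$$\chi(1-t)(\beta^{-1}-t)+\frac{8t}\beta=\chi(t-\bar k)^2+t(4\bar k-\chi)(\chi+2\bar k).\tag{20}$$

The condition $\beta\ge\beta_*$ is equivalent to $\chi\le4\bar k$. In that case the right side of Eq. (20) is nonnegative.

If instead $y\ge\kappa_\beta b$, then $\psi(t_{\bar k}(y))=1-\eta_\beta(y;b)/y\le1/2$. Hence $t\le t_{\bar k}(y)<1$, and the left side of Eq. (20) is positive.

In both cases $w_k(y)$ decreases in $k$ on $(0,\bar k]$. Thus

$$\underline w(y;b,e)=w_{k_e}(y)\ge w_{\bar k}(y)=\eta_\beta(y;b).$$

Mixtures of $\nu_{k_e}$ with white noise of energy $e$ have energy $e$. By continuity they attain every intermediate response. This proves (b).

**Step 4 (below the critical ratio).** Fix $k$ and let $y\downarrow b$. Then $t\to k$, $U\to\infty$ and $\gamma U\to0$. Eq. (19) gives

$$w_k(y)\sim2\sqrt{(y^2-b^2)/J(k)} .$$

If $\beta<\beta_*$, Eq. (20) is negative at $t=\bar k$. So $J(k)>J(\bar k)$ for some $k<\bar k$, which proves (c). □

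For $\beta=1/400$ we have $J(1)>101$ and $J(\bar k)=22.05$. Their ratio exceeds $4$, which verifies the example after Theorem 2.

### B.6 Maximin optimality

Step 1 below is the calculation of Benaych-Georges & Nadakuditi (2012) and Nadakuditi (2014). We repeat it because our $b$ is only an upper bound for the edge. The symmetry argument in Step 3 follows Shabalin & Nobel (2013).

*Proof of Theorem 3.* **Step 1 (outliers and their weights).** Let $\check N$ and $\check Y$ be the symmetric dilations of $N$ and $Y$. Collect the frames in matrices $W_u$ and $W_v$, and put $W=W_u\oplus W_v$. Then $\check Y=\check N+W\Theta W^\top$, where $\Theta$ is the dilation of $\operatorname{diag}(\theta_j)$.

For a matrix of bounded norm, quadratic and bilinear forms in uniformly random frames have variance $O(1/p)$. Hence

$$\Gamma(z):=W^\top(z-\check N)^{-1}W\ \longrightarrow\ \varphi(z)I_r\oplus\tilde\varphi(z)I_r,\qquad\varphi=\frac{1+t_\nu}z,\quad\tilde\varphi=\frac{1+\beta t_\nu}z .$$

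The convergence holds in probability. By equicontinuity it is locally uniform off $[-b,b]$. It follows that

$$\frac{\det(z-\check Y)}{\det(z-\check N)}=\det(1-\Gamma\Theta)\ \longrightarrow\ \prod_j\big(1-\theta_j^2D_\nu(z)\big).$$

Since $D_\nu'<0$ on $(b,\infty)$, each $y_j$ is a simple zero of the limit. Hurwitz's theorem and Weyl's inequality $\sigma_{r+1}(Y)\le\sigma_1(N)$ give $\sigma_j(Y)\to y_j$ for $j\le r$.

Put $a_l=\hat u_l^\top S\hat v_l$. The identity $W^\top(z-\check Y)^{-1}W=(1-\Gamma\Theta)^{-1}\Gamma$ yields

$$\sum_{l\le p}a_l\Big(\frac1{z-\sigma_l}-\frac1{z+\sigma_l}\Big)=\operatorname{Tr}\Theta W^\top(z-\check Y)^{-1}W\ \longrightarrow\ \sum_j\frac{2\theta_j^2D_\nu}{1-\theta_j^2D_\nu}.$$

Integrating around $y_j$ gives $a_j\to-2D_\nu(y_j)/D_\nu'(y_j)=w_\nu(y_j)$.

**Step 2 (parts (a) and (b)).** The gain of $\sum_{j\le r}\omega_j\hat u_j\hat v_j^\top$ is exactly $\sum_{j\le r}(2\omega_ja_j-\omega_j^2)$. The function $\underline w$ is continuous in $y$ and nonincreasing in $e$. Theorem 2 therefore gives $w_\nu(y_j)\ge\underline w(y_j;b,e)$, and (a) follows.

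For (b), use two independent Gaussian blocks realizing $\nu_k$. Take $k=k_e$ in the first two cases, and a minimizer in Eq. (5) when $r=1$. This noise is admissible, since the norm of each block tends to $b$ (Geman, 1980). Any weights then have gain at most $\sum_{j\le r}a_j^2$, which tends to $V$.

**Step 3 (part (c)).** The formula for $V$ follows from Theorem 2(b). The expected gain of any estimator is at most $\mathbb E\|\mathbb E[S\mid Y]\|_F^2$.

Under white Gaussian noise, the posterior is invariant under every pair of orthogonal maps that fixes $Y$. Simultaneous reflection of $\hat u_l$ and $\hat v_l$ is such a pair. Hence

$$\mathbb E[S\mid Y]=\sum_l\mathbb E[a_l\mid Y]\,\hat u_l\hat v_l^\top,$$

and the expected gain is at most $\mathbb E\sum_{l\le p}a_l^2$. This sum is bounded by $\|S\|_F^2$, and its first $r$ terms add up to $V+o_{\mathbb P}(1)$. It remains to show that $\sum_{l>r}a_l^2\to0$ in probability.

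By Step 1, the Stieltjes transform of the measure

$$\tfrac12\sum_l\|W_u^\top\hat u_l\|^2(\delta_{\sigma_l}+\delta_{-\sigma_l})$$

tends to $\sum_j\varphi/(1-\theta_j^2D_\nu)$. For white noise, $D_\nu=t_\nu/e$ and $z^2=e(1+t_\nu)(1+\beta t_\nu)/t_\nu$. So $D_\nu(z)$ can approach $D_\nu(y_j)$ only if $z^2$ approaches $y_j^2$. The denominators are therefore bounded away from zero near $[-b,b]$.

The white law has no atoms, so $\epsilon\varphi(x+\mathrm i\epsilon)\to0$ as $\epsilon\downarrow0$, for every real $x$. Thus the limiting measure has no atom in $[-b,b]$, and $\max_{l>r}\|W_u^\top\hat u_l\|\to0$ in probability. Finally,

$$\sum_{l>r}a_l^2\le\theta_1^2\max_{l>r}\|W_u^\top\hat u_l\|^2\sum_l\|W_v^\top\hat v_l\|^2\le r\theta_1^2\max_{l>r}\|W_u^\top\hat u_l\|^2\to0 .\qquad\square$$

### B.7 Random matrices that produce noise laws

*Proof of Proposition 1.* In cases 1 and 2, let $X$ be the model with the same covariance as $N$. Eq. (10) with $Z=1$ bounds its norm uniformly, so its laws converge along a further subsequence. It suffices to show that the expected moments of $N$ match those of $X$ up to $o(1)$, and that the singular value distribution concentrates.

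**Case 1.** Bandeira et al. (2023, Theorem 2.7) prove that for square Gaussian matrices, with normalized trace,

$$\big|(\mathbb E\operatorname{tr}|N|^{2j})^{1/2j}-((\operatorname{tr}\otimes\tau)|X|^{2j})^{1/2j}\big|\le2j^{3/4}(v\sigma)^{1/2}.$$

Here $v^2$ is the norm of the entry covariance, and $\sigma^2=\max(\|\mathbb ENN^\top\|,\|\mathbb EN^\top N\|)$. Padding $N$ with zero rows gives the moment comparison.

For a 1-Lipschitz function $f$, the statistic $p^{-1}\sum_lf(\sigma_l(N))$ is $p^{-1/2}$-Lipschitz in Frobenius norm. By the Gaussian Poincaré inequality, its variance is at most $v^2/p$.

**Case 2.** We use the usual tree expansion (see Zhu, 2020). Expand $p^{-1}\mathbb E\operatorname{Tr}(NN^\top)^j$ over closed walks. Only walks that use each edge at least twice contribute, and they have finitely many shapes.

For a given shape, choose a spanning tree. Bound two traversals of each tree edge by its variance, and every other traversal by $\epsilon_p$. Summing the labels from the leaves inward shows that the shape contributes $O(\epsilon_p)$, unless it is a doubly traversed tree.

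The doubly traversed trees give the moment of $X$, except that $X$ also counts non-injective labelings. Forcing two labels to agree replaces one sum by a single variance, so these labelings contribute $O(\epsilon_p^2)$.

Changing one column changes the empirical distribution function by $O(1/p)$. The bounded-differences inequality then gives concentration.

**Case 3.** Let $F_u^*$ and $F_i^*$ be built from expected degrees. Their regularizers $\tau^*$ are of order $\bar d$. The matrix $\bar d^{1/2}F_u^*(R-\mathbb ER)F_i^*$ has entries of size $O(\bar d^{-1/2})$. Its row and column variance sums are at most $\bar d/\min\tau^*=O(1)$. So it falls under case 2.

Every degree $d$ satisfies $\operatorname{Var}(d)/(\mathbb Ed+\tau^*)^2\le1/\tau^*\to0$. The total edge count divided by its mean also tends to one in probability. By Chebyshev's inequality, with probability tending to one, all but $o(p)$ diagonal entries of $F_u(F_u^*)^{-1}$ and $F_i(F_i^*)^{-1}$ are $1+o(1)$.

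Rescaling the exceptional rows and columns is a perturbation of rank $o(p)$. Rescaling the others multiplies each singular value by $1+o(1)$. Neither operation changes the limiting law. □
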